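\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{boxedminipage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[1]{\langle #1\rangle_A}
\newcommand{\IP}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\NN}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\epsilon}{\varepsilon}

\title{Private eigenvectors without incoherence:\\ a sharp threshold at one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

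\begin{document}
\maketitle

\begin{abstract}
We study the top eigenvector of an $n\times n$ matrix under entry-level
differential privacy. The worst-case error is of order $\sqrt n$, and since the
work of Hardt and Roth the standard way around it has been to assume that the
matrix is incoherent. We show that a constant-factor approximation needs no
such assumption. For \emph{every} positive semidefinite matrix, a purely private
algorithm attains a $\frac12-\eta$ fraction of the top eigenvalue with additive
error polylogarithmic in $n$. The constant is sharp: a $\frac12+\eta$ fraction
requires error $\Omega(\sqrt n/\epsilon)$. We then determine the whole trade-off
between ratio and error. For ratios strictly between $\frac1{m+1}$ and $\frac1m$,
where $m\ge2$, the optimal error is
$\epsilon^{-1}\min\{n^{1/(2^{m+1}-2)},\epsilon^{-1/(2^m-2)}\}$ up to a factor
$n^{o(1)}$. These optimal algorithms are not efficient. In polynomial time we
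obtain ratio $\Omega(1/\log n)$ with polylogarithmic error, again on every
positive semidefinite matrix.
\end{abstract}

\section{Introduction}

A leading eigenvector is often the first thing an analyst extracts from a matrix
of pairwise data, such as similarities, co-occurrence counts or edge weights.
When the entries are sensitive, we would like the computation to be
differentially private with respect to each of them. Adding independent noise to
the entries of a symmetric $n\times n$ matrix $A$ yields a unit vector $x$ with
$x^TAx\ge\lambda_1(A)-O(\sqrt n/\epsilon)$. This says nothing unless the top
eigenvalue grows polynomially with the dimension.

Hardt and Roth~\cite{HR13} proved that a loss of this order is unavoidable for
singular vectors in the worst case, and they showed how to escape it. If all
singular vectors have entries of size at most $\sqrt{\mu/n}$ and the spectrum
decays, then $\sqrt n$ can be replaced by $\sqrt\mu$ times logarithmic factors.
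The parameter $\mu$ is the \emph{coherence}. Later work has weakened the
assumption considerably~\cite{HP14,DN25}. But a single large coordinate in the
top eigenvector brings all of these bounds back to $\sqrt n$.

The lower bound of~\cite{HR13} leaves room for a different escape. Its hard
instances are asymmetric, and their symmetrizations have
$\lambda_n=-\lambda_1$. It therefore does not exclude a multiplicative
approximation for positive semidefinite matrices. This suggests the following
question. \emph{What fraction of the top eigenvalue can be guaranteed on every
such matrix, if the additive error must be polylogarithmic in the dimension?}

We show that the answer is exactly one half. No condition on the eigenvectors,
the rank, the sparsity or the spectral gaps is needed.

\subsection{Our Results}

An algorithm that outputs a unit vector $x$ has \emph{ratio} $\alpha$ and
\emph{error} $\Delta$ if
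\[
\E\,x^TAx\ \ge\ \alpha\lambda_1(A)-\Delta\qquad\text{for every }A\succeq0 .
\]
Since $\|Ax\|\ge x^TAx$, this implies the same guarantee for the objective
$\|Ax\|$ of~\cite{HR13}. Let $\Err(\alpha,n,\epsilon)$ be the infimum of the
errors of $\epsilon$-differentially private algorithms with ratio $\alpha$. As
in~\cite{HR13}, neighboring inputs differ in one entry by at most $1$.
Throughout, $n\ge2$ and $0<\epsilon\le1$.

\begin{theorem}\label{thm:half}
There is a constant $C$ such that for every $\eta\in(0,\frac12)$,
\[
\Err\bigl(\tfrac12-\eta,n,\epsilon\bigr)\le
\Bigl(\frac{C\log n}{\epsilon\eta}\Bigr)^{C/\eta}.
\]
\end{theorem}

For an arbitrary symmetric matrix, this means that the midpoint
$(\lambda_1+\lambda_n)/2$ of the spectrum can be approached privately
(Corollary~\ref{cor:mid}). Any ratio above one half is as costly as ratio one.

\begin{theorem}\label{thm:star}
There is a constant $C$ such that for $\eta\in(0,\frac12]$ and $n\ge C/\eta^2$,
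\[
\Err\bigl(\tfrac12+\eta,n,\epsilon\bigr)=\Omega\bigl(\eta^2\sqrt n/\epsilon\bigr).
\]
This holds even for $(\epsilon,\delta)$-private algorithms with
$\delta\le\eta^2\epsilon/C$.
\end{theorem}

The error in Theorem~\ref{thm:half} is superlinear in $1/\epsilon$. This is
necessary. In fact, one half is the first of an infinite sequence of thresholds.
For $m\ge2$ put
\[
\theta_m=\min\bigl\{n^{1/(2^{m+1}-2)},\ \epsilon^{-1/(2^m-2)}\bigr\}.
\]

\begin{theorem}\label{thm:stairs}
Fix an integer $m\ge2$, a ratio $\alpha\in(\frac1{m+1},\frac1m)$ and $\beta>0$.
There is a constant $c>0$ such that for all sufficiently large $n$ and all
$\epsilon\in(0,1]$,
\[
c\,\theta_m/\epsilon\ \le\ \Err(\alpha,n,\epsilon)\ \le\ n^{\beta}\,\theta_m/\epsilon .
\]
If neighboring matrices may instead differ by any perturbation of entrywise
$\ell_1$-norm at most $1$, the same holds with $\theta_m=n^{1/(2^{m+1}-2)}$.
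\end{theorem}

The first few values of $\epsilon\cdot\Err$, up to factors $n^{o(1)}$, are as
follows.
\[
\begin{array}{c|cccc}
\text{ratio}&(\frac12,1)&(\frac13,\frac12)&(\frac14,\frac13)&(\frac15,\frac14)\\[2pt]\hline
\text{one entry}\rule{0pt}{13pt}&n^{1/2}&\min\{n^{1/6},\epsilon^{-1/2}\}&
\min\{n^{1/14},\epsilon^{-1/6}\}&\min\{n^{1/30},\epsilon^{-1/14}\}\\
\ell_1&n^{1/2}&n^{1/6}&n^{1/14}&n^{1/30}
\end{array}
\]
Noise addition does not distinguish the two notions of neighbor. Nevertheless,
for constant $\epsilon$ one admits a constant ratio with polylogarithmic error
and the other does not.

\subsection{Efficient algorithms}

The upper bounds above are information-theoretic. The algorithm for
Theorem~\ref{thm:half} is explicit but searches exponentially large sets, and the
one for Theorem~\ref{thm:stairs} comes from the minimax theorem. In polynomial
time we prove a weaker trade-off, which still requires no incoherence.

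\begin{theorem}\label{thm:poly}
For every integer $m\ge1$ and $\eta,\delta\in(0,\frac12)$, there is an
$(\epsilon,\delta)$-private algorithm with ratio $\frac1m-\eta$ and error
$\epsilon^{-1}n^{1/(2m)}\,\mathrm{poly}(m,1/\eta,\log(n/\delta))$. Its running
time is polynomial in the input size, $m$ and $1/\eta$. This holds for both
notions of neighbor. In particular, ratio $\Omega(1/\log n)$ is attainable in
polynomial time with error $\mathrm{polylog}(n/\delta)/\epsilon$.
\end{theorem}

\subsection{Our Techniques}

Vectors with $s$ nonzero entries, each of size about $1/\sqrt s$, are easy to
optimize over privately. They can be described with about $s\log n$ bits, and
$x^TAx$ has sensitivity about $1/s$ on them. The difficulty lies entirely in the
interaction between coordinates of different sizes. We therefore build the
output in layers, from the largest coordinates to the smallest.

Suppose that a prefix $p$ has been fixed and that the next layer $x$ is to be
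chosen. The term $p^TAx$ is too sensitive to be used. We track the sum of the
values of the \emph{best} and the \emph{worst} completion of the prefix by
smaller coordinates. This potential starts near $\lambda_1$ and ends at twice the
value of the output. To keep it from falling, we choose a distribution over $x$
that maximizes the expected new potential, minus twice the value of the worst
completion of $p+\E x$. The sensitive term cancels from this score. A
first-order argument, ending in a reflection, shows that the maximizer
nevertheless preserves the potential.

For Theorem~\ref{thm:stairs} we put a prior on $A$ and reveal the digits of the
top eigenvector one at a time. Between digits we learn as much as privacy
allows. This writes the eigenvector as a sum of martingale increments, and a
private algorithm can match the value of each increment. We show that, as seen
from any one scale, the increments fall into $m$ groups of nearly orthogonal
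vectors. The lengths of the groups double, which explains the exponents. The
matching lower bound is the Gram matrix of a tree in which each branching factor
is the square of the next.

\subsection{Related Work}

Private spectral analysis begins with Blum et al.~\cite{BDMN05}. Worst-case
bounds for changes of a whole data point appear in~\cite{CSS12,KT13,DTTZ14}.
Hardt and Roth introduced coherence into the subject~\cite{HR12,HR13}. Their
power method was sharpened and generalized in~\cite{HP14,BDWY16,NSMBC24}.

The closest recent result is due to d'Orsi and Novikov~\cite{DN25}, who answered
a question of~\cite{HR13} by showing that only the coherence of the leading
vectors matters. For one vector, their angular error is
$\tilde O(\sqrt{\mu_1}/(\epsilon(\sigma_1-\sigma_2)))$, where $\mu_1\le n$ is the
coherence of that vector. Coherence-adaptive algorithms that protect entire rows
of a data matrix were given in~\cite{NEN26,LNEN26}. Our upper bounds do not apply
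to that stronger privacy model. For graphs, Fan et al.~\cite{FLPXZ26} obtain
spectral approximations whose error depends on the maximum degree. We know of no
earlier constant ratio with subpolynomial error on all positive semidefinite
matrices.

We borrow several tools. Lemma~\ref{lem:select} combines the exponential
mechanism~\cite{MT07} with a Lipschitz extension~\cite{BBDS13,KNRS13}. It is in
the spirit of reductions from privacy to robustness~\cite{HKMN23,AUZ23} and of
selection from private candidates~\cite{LT19}. Multiscale decompositions were
used for private query release in~\cite{BBNS19}. The geometry of
Lemma~\ref{lem:progress} resembles the $\sqrt2$-approximation of furthest
neighbors by minimum enclosing balls~\cite{GIV01}. Section~\ref{sec:stairs} uses
the energy increment method of regularity lemmas~\cite{FK99,Tao06}.
Section~\ref{sec:poly} follows Eli\'a\v{s} et al.~\cite{EKKL20} in releasing
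Gaussian sketches of the solution of a regularized semidefinite program.

\section{Preliminaries}

Inputs are real symmetric $n\times n$ matrices, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$. We write $\|\cdot\|$ for the Euclidean and
spectral norms.

\begin{definition}
Let $d(A,A')=\sum_{i\le j}\lceil|A_{ij}-A'_{ij}|\rceil$. In the
\emph{$\ell_1$ model}, let instead
$d(A,A')=\lceil\sum_{i\le j}|A_{ij}-A'_{ij}|\rceil$. Two matrices are
\emph{neighbors} if $d(A,A')\le1$. An algorithm $M$ is
\emph{$(\epsilon,\delta)$-private} if
$\Pr\{M(A)\in S\}\le e^\epsilon\Pr\{M(A')\in S\}+\delta$ for all neighbors and all
events $S$. It is \emph{$\epsilon$-private} if this holds with $\delta=0$.
\end{definition}

We use the first distance, the \emph{entry model}, unless we say otherwise.
Privacy is required on all symmetric matrices, whether or not they are positive
semidefinite. In both models neighbors satisfy $\|A-A'\|\le1$. The following
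facts are standard; see~\cite{DR14}.

\begin{fact}\label{fact:dp}
\begin{enumerate}
\item Privacy parameters add under adaptive composition.
\item If $M$ is $(\epsilon,\delta)$-private, $d(A,A')\le t$ and $0\le f\le F$,
then $\E f(M(A))\le e^{t\epsilon}(\E f(M(A'))+t\delta F)$.
\item Releasing one eigenvalue plus $\mathrm{Lap}(1/\epsilon)$ noise is
$\epsilon$-private. Releasing a vector of Euclidean sensitivity $\Delta$ plus
$N(0,\nu^2I)$ noise is $(\epsilon,\delta)$-private if
$\nu\ge2\Delta\sqrt{\log(2/\delta)}/\epsilon$.
\item Given $R$ unit vectors, the exponential mechanism chooses one
$\epsilon$-privately whose expected value of $x^TAx$ is within
$2\log(R)/\epsilon$ of the best.
\end{enumerate}
\end{fact}

\subsection{Reduction to normalized matrices}

Given a public number $\Lambda$, define
\[
\cC=\{A:0\preceq A\preceq\Lambda I\},\qquad
\ip{x,y}=x^TAy/\Lambda,\qquad Q(x)=\ip{x,x}.
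\]
For $A\in\cC$ this is a semi-inner product and $Q(x)\le\|x\|^2$. Given also
$\eta>0$, we call $A\in\cC$ \emph{normalized} if $\lambda_1\ge(1-\eta)\Lambda$.

\begin{lemma}\label{lem:normalize}
Let $\alpha\in[0,1]$. Suppose that for every integer $\Lambda\ge\Lambda_0$, some
$(\epsilon/2,\delta)$-private algorithm outputs a unit vector with
$\E Q(x)\ge\alpha$ on all normalized matrices. Then there is an
$(\epsilon,\delta)$-private algorithm with ratio $\alpha-\eta$ and error
$\Lambda_0+5/(\epsilon\eta^2)$.
\end{lemma}

\begin{proof}
Draw $Z\sim\mathrm{Lap}(2/\epsilon)$ and run the given algorithm with
$\Lambda=\lceil\max\{\Lambda_0,\lambda_1+Z+2/(\epsilon\eta)\}\rceil$. Let
$A\succeq0$. Since $x^TAx\ge0$ always, we may assume
$\lambda_1\ge\Lambda_0+5/(\epsilon\eta^2)$. By Markov's inequality,
$|Z|\le2/(\epsilon\eta)$ with probability at least $1-\eta$. In that case
$0\le\Lambda-\lambda_1\le5/(\epsilon\eta)\le\eta\Lambda$, so $A$ is normalized.
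Hence $\E x^TAx\ge(1-\eta)\alpha\lambda_1$.
\end{proof}

\subsection{Stable scores}

We use two bounds on the effect of changing the input. The second holds only in
the entry model, and it accounts for the difference between the models.

\begin{lemma}\label{lem:perturb}
Let $A,A'\in\cC$ with $d(A,A')\le t$, and let $E=(A-A')/\Lambda$. For all $y,z$:
\begin{enumerate}
\item[(a)] $|y^TEz|\le(2t/\Lambda)\|y\|_\infty\|z\|_\infty$ in both models.
\item[(b)] $|y^TEz|\le\sqrt{2t}\,\|y\|\|z\|_\infty$ and
$|z^TEz|\le2t\|z\|_\infty^2$ in the entry model.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $\sum_{i,j}|E_{ij}|\le2t/\Lambda$. For (b), we have
$\|E\|\le1$, and $E$ is supported on $S\times S$ for a set $S$ of at most $2t$
indices. Hence $|y^TEz|\le\|y_S\|\|z_S\|$.
\end{proof}

\begin{definition}
A score $S(y,A)$, defined for $A\in\cC$, is \emph{$(t,\xi)$-stable} if
$|S(y,A)-S(y,A')|\le\xi$ for all $y$ and all $A,A'\in\cC$ with $d(A,A')\le t$.
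\end{definition}

The next lemma says that, for a stable score, a private algorithm can do without
a limited amount of non-private advice.

\begin{lemma}[Selection]\label{lem:select}
Let $q(\cdot\mid A)$ be the output distribution of an $\epsilon'$-private
algorithm with finite range. Let $S$ be $(t,\xi)$-stable with $|S|\le F$, and let
$\epsilon''>0$. There is a $(2\epsilon'+\epsilon'')$-private algorithm whose
output $Y$ satisfies
\[
\E S(Y,A)\ \ge\ \E_{y\sim\pi}S(y,A)-\xi-\frac{4Fh}{\epsilon''t}
\]
for every $A\in\cC$ and every distribution $\pi\le e^h\,q(\cdot\mid A)$.
\end{lemma}

\begin{proof}
For every symmetric $A$, let
$\tilde S(y,A)=\inf_{A'\in\cC}\{S(y,A')+(2F/t)\,d(A,A')\}$. This changes by at
most $2F/t$ between neighbors. For $A\in\cC$ we have $S-\xi\le\tilde S\le S$,
because a matrix $A'$ at distance more than $t$ contributes at least $F$.

Output $y$ with probability proportional to $q(y\mid A)e^{\gamma\tilde S(y,A)}$,
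where $\gamma=\epsilon''t/(4F)$. Between neighbors each weight changes by a
factor of at most $e^{\epsilon'+\epsilon''/2}$, which proves privacy. By the Gibbs
variational principle, the output distribution maximizes
$\gamma\E_\pi\tilde S-\mathrm{KL}(\pi\|q)$ over all $\pi$. The divergence is
always nonnegative, and it is at most $h$ when $\pi\le e^hq$.
\end{proof}

If $q$ is uniform on a set of size at most $e^h$, then $\epsilon'=0$ and $Y$
competes with the best element of the set.

\section{Reaching one half}\label{sec:half}

In this section we prove Theorem~\ref{thm:half}. Fix $\eta\le1/10$ and put
\[
J=\lceil1/\eta\rceil,\quad N=\lceil\sqrt n/\eta\rceil,\quad
L=\lceil\log_2N\rceil+2,\quad \xi=\Bigl(\frac{\eta}{27L}\Bigr)^2,\quad
T=\lceil1/\xi\rceil,
\]
\[
D=\Bigl(\frac{576\,TL\log(3nN)}{\epsilon\xi^3}\Bigr)^{1/2}.
\]
We assume that $\Lambda\ge D^{2J}$.

\paragraph{Layers.}
Given an offset $o\in\{0,\dots,J-1\}$, let $\tau_c=D^{o-(c-1)J}$. Then
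$\tau_1\ge1$ and $\tau_{L+1}<1/N$. For $1\le c\le L$, call
$(\tau_{c+1},D\tau_{c+1}]$ a \emph{gap}. Let $\cU$ be the finite set of vectors
$u\in(\mathbb Z/N)^n$ with $\|u\|\le1$ and with no entry whose magnitude lies in a
gap. The \emph{$c$-th layer} $u^{(c)}$ of $u$ keeps the entries with magnitude in
$(D\tau_{c+1},\tau_c]$ and sets the others to zero. Write
$u^{(\le c)}=u^{(1)}+\dots+u^{(c)}$, so that $u^{(\le L)}=u$. The possible
successors of a prefix $p$ form the set
\[
X_c(p)=\{u^{(c)}:u\in\cU,\ u^{(\le c-1)}=p\}.
\]
Each has at most $s_c=(D\tau_{c+1})^{-2}$ nonzero entries. Hence
$|X_c(p)|\le(3nN)^{s_c}$.

\paragraph{Best and worst completions.}
Let $r_c=6\tau_{c+1}$ for $0\le c<L$, and let $r_L=0$. For $A\in\cC$ define
\[
\Phi_c(p)=\max\{Q(u):u\in\cU,\ u^{(\le c)}=p\},\qquad
\Psi_c(y)=\min_{\|z\|_\infty\le r_c}Q(y+z).
\]
For a distribution $\mu$ on $X_c(p)$ with mean $\bar x$, define the score
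\begin{equation}\label{eq:score}
S_{c,p}(\mu)=\E_{x\sim\mu}\bigl[\Phi_c(p+x)+\Psi_c(p+x)\bigr]-2\Psi_c(p+\bar x).
\end{equation}
It lies in $[-2,2]$. We identify a $T$-tuple with the uniform distribution on
its $T$ entries. The algorithm is given in Figure~\ref{fig:alg}.

\begin{figure}[h]
\begin{boxedminipage}{\textwidth}
\textbf{Input:} Symmetric matrix $A$, parameters $\Lambda,\eta,\epsilon$.
\begin{enumerate}
\item Choose the offset $o$ uniformly at random. Let $p_0=0$.
\item For $c=1$ to $L$:
\begin{enumerate}
\item Select a tuple $\mu_c\in X_c(p_{c-1})^T$ by Lemma~\ref{lem:select}, with
score $S_{c,p_{c-1}}$, uniform $q$ and $\epsilon''=\epsilon/L$.
\item Draw $x\sim\mu_c$ and let $p_c=p_{c-1}+x$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $p_L/\|p_L\|$, or a fixed unit vector if $p_L=0$.
\end{boxedminipage}
\caption{Layered selection.}\label{fig:alg}
\end{figure}

The individual terms of~\eqref{eq:score} can be very sensitive, but the
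combination is stable.

\begin{lemma}[Cancellation]\label{lem:cancel}
The score $S_{c,p}$ is $(t_c,16\xi)$-stable for $t_c=\xi^2/(72\tau_{c+1}^2)$.
\end{lemma}

\begin{proof}
Let $E$ be as in Lemma~\ref{lem:perturb}, with $t=t_c$. Let $x$ lie in the convex
hull of $X_c(p)$, so that $\|x\|_\infty\le\tau_c$ and $\|p+x\|\le1$. Let
$\|z\|_\infty\le6\tau_{c+1}$. Then
\[
(p+x+z)^TE(p+x+z)=\underbrace{p^TEp+2p^TEx}_{\ell(x)}+x^TEx+2(p+x)^TEz+z^TEz .
\]
By Lemma~\ref{lem:perturb}(a), $|x^TEx|\le\xi^2D^{2J}/(36\Lambda)\le\xi$. Since
$\sqrt{2t_c}\,\|z\|_\infty\le\xi$, part (b) bounds the last two terms by $2\xi$
and $\xi^2$.

Both $\Phi_c(p+x)$ and $\Psi_c(p+x)$ are extrema of $Q(p+x+z)$ over sets of such
$z$, and these sets do not depend on the matrix. So the values of each at $A$ and
$A'$ differ by $\ell(x)\pm4\xi$. As $\ell$ is affine, its total contribution
to~\eqref{eq:score} is $2\E\ell(x)-2\ell(\bar x)=0$.
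\end{proof}

Let $S^*_{c,p}$ be the maximum of the score over all distributions on $X_c(p)$.
We now show that a near-maximizer nearly preserves the potential $\Phi+\Psi$.

\begin{lemma}[Reflection]\label{lem:progress}
Let $A\in\cC$, let $\mu$ be a distribution on $X_c(p)$, and put
$\zeta=S^*_{c,p}-S_{c,p}(\mu)$. For every $\gamma\in(0,1]$,
\[
\E_{x\sim\mu}\bigl[\Phi_c(p+x)+\Psi_c(p+x)\bigr]\ \ge\
\Phi_{c-1}(p)+\Psi_{c-1}(p)-8\gamma-\zeta/\gamma .
\]
\end{lemma}

\begin{proof}
Denote the left side by $P$. Choose $x_+\in X_c(p)$ with
$\Phi_c(p+x_+)=\Phi_{c-1}(p)$. Let $y_0=p+\bar x+z_0$ and $y_+=p+x_++z_+$ attain
the minima in $\Psi_c(p+\bar x)$ and $\Psi_c(p+x_+)$. Then $Q(y_0),Q(y_+)\le1$ and
$S_{c,p}(\mu)=P-2Q(y_0)$.

Let $\mu'$ be the mixture that draws $x_+$ with probability $\gamma$ and draws
from $\mu$ otherwise. The vector $(1-\gamma)z_0+\gamma z_+$ is feasible in the
last term of $S_{c,p}(\mu')$. Therefore
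\[
S_{c,p}(\mu')\ge(1-\gamma)P+\gamma\bigl(\Phi_{c-1}(p)+Q(y_+)\bigr)
-2Q\bigl(y_0+\gamma(y_+-y_0)\bigr).
\]
We subtract $S_{c,p}(\mu)$, expand, and use $Q(y_+-y_0)\le4$ to obtain
\begin{align*}
\zeta&\ge\gamma\bigl(\Phi_{c-1}(p)-P+Q(y_+)-4\ip{y_0,y_+}+4Q(y_0)\bigr)-8\gamma^2\\
&=\gamma\bigl(\Phi_{c-1}(p)-P+Q(2y_0-y_+)\bigr)-8\gamma^2 .
\end{align*}
The reflected point is $2y_0-y_+=p+z$ with $z=2\bar x-x_++2z_0-z_+$. Since
$D\ge6$, we have $\|z\|_\infty\le3\tau_c+3r_c\le6\tau_c=r_{c-1}$. Hence
$Q(2y_0-y_+)\ge\Psi_{c-1}(p)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The algorithm is $\epsilon$-private by composition. Let $A$ be normalized.

We first check that tuples suffice. Let $\mu^*$ be an optimal distribution, with
mean $\bar x^*$, and let $z^*$ attain $\Psi_c(p+\bar x^*)$. If $\bar x$ is the mean
of $T$ independent samples from $\mu^*$, then
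\[
\E\Psi_c(p+\bar x)\le\E Q(p+\bar x+z^*)
=\Psi_c(p+\bar x^*)+\E Q(\bar x-\bar x^*)\le\Psi_c(p+\bar x^*)+1/T .
\]
So some tuple has score at least $S^*_{c,p}-2\xi$.

Apply Lemma~\ref{lem:select} with $h=Ts_c\log(3nN)$ and
$t=t_c=\xi^2D^2s_c/72$. Given $o$ and $p_{c-1}$, the deficit $\zeta$ of the
selected tuple satisfies
\[
\E\zeta\le2\xi+16\xi+\frac{576\,TL\log(3nN)}{\epsilon\xi^2D^2}=19\xi .
\]
By Lemma~\ref{lem:progress} with $\gamma=\sqrt\xi$, the expected potential falls
by at most $27\sqrt\xi=\eta/L$ in each round. Initially $\Phi_0(0)=\max_\cU Q$ and
$\Psi_0(0)=0$. At the end $\Phi_L(p_L)=\Psi_L(p_L)=Q(p_L)$. Thus
\[
2\E Q(p_L)\ge\E_o\max_{u\in\cU}Q(u)-\eta .
\]

Let $v$ be a unit top eigenvector. Round its entries toward zero to multiples of
$1/N$, which moves it by at most $\eta$. Then delete the entries that lie in gaps
to obtain $u\in\cU$. Each entry is deleted for at most one offset, so
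$\E_o v^Tu\ge\E_o\|u\|^2\ge(1-\eta)^3$. Since $A\succeq\lambda_1vv^T$,
\[
\E_oQ(u)\ge(1-\eta)\E_o(v^Tu)^2\ge(1-\eta)^7 .
\]
Hence $\E Q(p_L)\ge\frac12-4\eta$. As $\|p_L\|\le1$, normalizing can only increase
$Q$. Finally, $D$ is polynomial in $\log n$, $1/\epsilon$ and $1/\eta$. The theorem
follows from Lemma~\ref{lem:normalize} with $\Lambda_0=D^{2J}$, after rescaling
$\epsilon$ and $\eta$.
\end{proof}

\begin{corollary}\label{cor:mid}
There are a constant $C$ and, for each $\eta\in(0,\frac12)$, an
$\epsilon$-private algorithm such that for every symmetric $A$,
\[
\E x^TAx\ge\frac{\lambda_1+\lambda_n}2-\eta(\lambda_1-\lambda_n)
-\Bigl(\frac{C\log n}{\epsilon\eta}\Bigr)^{C/\eta}.
\]
\end{corollary}

\begin{proof}
Let $s=-\lambda_n+\mathrm{Lap}(2/\epsilon)+2/(\epsilon\eta)$. Apply
Theorem~\ref{thm:half} to $A+sI$ with privacy parameter $\epsilon/2$, and let
$\Delta$ be its error. With probability at least $1-\eta$ we have
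$0\le s+\lambda_n\le4/(\epsilon\eta)$. Given this,
$\E x^TAx-\lambda_n\ge(\frac12-\eta)(\lambda_1-\lambda_n)-4/(\epsilon\eta)-\Delta$.
Otherwise we still have $x^TAx\ge\lambda_n$. Now rescale $\eta$.
\end{proof}

\section{The trade-off below one half}\label{sec:stairs}

We now prove the upper bound in Theorem~\ref{thm:stairs}, in both models at once.
Fix $m\ge2$, a small $\eta>0$ and a large integer $B$. We reset the notation of
the previous section:
\[
L=B+1,\quad K=\lceil n^{1/(2B)}\rceil,\quad \tau_b=K^{-b},\quad
t_b=K^{2b+1}/\epsilon,\quad w=\lceil\log_K\theta_m\rceil+3 .
\]
We assume $\Lambda\ge K^{w+4}/\epsilon$. Note that
$K^{w+4}\le K^8\theta_m=O(n^{4/B}\theta_m)$.

Let $\rho$ be a sufficiently small constant multiple of $\eta/(mL^4)$. In this
section $O(\cdot)$ hides dependence on $m,\eta,B$. The symbol $o(1)$ refers to
$n\to\infty$, uniformly in everything else, including $\epsilon$.

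\subsection{Which correlations are stable}

For $A\in\cC$, let $z_r(x)$ minimize $Q(x-z)$ subject to $\|z\|_\infty\le r$. This
is a projection onto a convex set containing $0$, so $Q(z_r(x))\le Q(x)$. For
$1\le c\le L$ we use the radii
\[
R_c=\{2^i\tau_{c-1}:1\le i\le\lceil\rho^{-2}\rceil\}.
\]
For large $n$, every radius in $R_{c+1}$ is smaller than every radius in $R_c$.

\begin{definition}
A triple $1\le a<b\le c\le L$ is \emph{admissible} if (I) $2b-a-c\le w$, or
(II) we are in the entry model and $K^{2(c-b)}\ge K^6/\epsilon$.
\end{definition}

Increasing $c$ preserves admissibility.

\begin{lemma}\label{lem:corr}
Let $(a,b,c)$ be admissible and $r\in R_c$. Let $x,x'$ be fixed vectors with
Euclidean norm at most $2$ and entries at most $2\tau_{a-1}$ in magnitude. Then
$\ip{x',z_r(x)}$ is a $(t_b,o(1))$-stable function of $A$.
\end{lemma}

\begin{proof}
Let $G(y)=\max_{\|z\|_\infty\le r}\{2\ip{y,z}-Q(z)\}=Q(y)-Q(y-z_r(y))$. Consider
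$y=x+sx'$ with $s\in[0,1]$, and move $A$ within $\cC$ by distance at most $t_b$.
In case (I), Lemma~\ref{lem:perturb}(a) shows that $G(y)$ changes by
\[
O(t_b\tau_{a-1}\tau_{c-1}/\Lambda)=O\bigl(K^{2b-a-c+3}/(\epsilon\Lambda)\bigr)=O(1/K).
\]
In case (II) we have $t_br^2=O(K^{-3})$, and part (b) gives the same bound.

Next,
\[
0\le G(x+sx')-G(x)-2s\ip{x',z_r(x)}\le s^2Q(x').
\]
The first inequality follows by using $z_r(x)$ in the maximum. The second holds
because the squared distance $Q(y-z_r(y))$ is convex in $y$, with gradient
$2(y-z_r(y))$ with respect to $\ip{\cdot,\cdot}$. So $\ip{x',z_r(x)}$ changes by
$O(s+1/(sK))$. Take $s=K^{-1/2}$.
\end{proof}

Partition the nonnegative integers into the $m$ \emph{classes}
\[
I_j=\bigl[(2^{j-1}-1)w,\ (2^j-1)w\bigr)\quad(1\le j<m),\qquad
I_m=\bigl[(2^{m-1}-1)w,\ \infty\bigr).
\]

\begin{lemma}\label{lem:classes}
For large $n$, if $1\le a<b\le c\le L$ and $c-a$, $c-b$ lie in the same class,
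then $(a,b,c)$ is admissible.
\end{lemma}

\begin{proof}
Let the class be $I_j$. If $c-a<(2^j-1)w$, then $2b-a-c=(c-a)-2(c-b)<w$, which is
(I). Otherwise $j=m$ and $(2^m-1)w\le c-a\le B$. Then
$\theta_m^{2^m-1}\le K^{B-3}<\sqrt n$. So we are in the entry model and
$\theta_m=\epsilon^{-1/(2^m-2)}$. It follows that
$K^{2(c-b)}\ge K^{(2^m-2)w}\ge K^6/\epsilon$, which is (II).
\end{proof}

\subsection{A martingale decomposition of the eigenvector}

Let $A$ be drawn from an arbitrary finitely supported distribution on normalized
matrices. Let $u$ be a unit top eigenvector with a random sign, so that $\E u=0$.
Let $H_b$ be $u$ with its entries rounded toward zero to multiples of $\tau_b$.
Then $H_b$ determines $H_1,\dots,H_{b-1}$. The integer vector $K^bH_b$ has squared
norm, and hence $\ell_1$-norm, at most $K^{2b}$. So $H_b$ lies in a fixed set of
size at most $e^{h_b}$, where
\begin{equation}\label{eq:entropy}
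h_b=K^{2b}\log(2n+1)=o(1)\cdot\epsilon t_b .
\end{equation}

We build a random \emph{transcript} consisting of the $H_b$ and the answers to
certain queries. A \emph{query of cost $\epsilon'$} is a randomized algorithm with
finite range that is $\epsilon'$-private in $A$ for every fixed value of the
preceding transcript. The \emph{energy} of a random vector $y$ is
$\E\|\E[y\mid\text{transcript}]\|^2$. When the transcript is extended, the energy
rises by the squared $L^2$-distance between the old and new conditional
expectations.

Let $\cF_b$ denote the transcript at the end of stage $b$, with $\cF_0$ empty. Put
$\epsilon_b=\epsilon(3W)^{-b-1}$, where the constant $W\ge1$ is specified below.
Stage $b=1,\dots,L$ proceeds as follows.
\begin{enumerate}
\item Append $H_b$.
\item Set $x_b=\E[u\mid\text{transcript}]-\E[u\mid\cF_{b-1}]$. The \emph{targets}
are the random vectors $Az_r(x_a)/\Lambda$ with $a\le b$ and $r\in\bigcup_cR_c$.
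\item While some query of cost $\epsilon_b$ would raise the energy of a target by
more than $\rho^2$, append its answer.
\item If step 3 raised the energy of $u$ by more than $\rho^2$, return to step 2.
Otherwise end the stage.
\end{enumerate}
All these decisions concern the joint distribution, so the list of queries is not
random. A target has norm at most $Q(z_r(x_a))^{1/2}\le2$, and there are at most
$L^2\lceil\rho^{-2}\rceil$ targets. Step 2 is executed at most $1+\rho^{-2}$ times.
Hence each stage has at most
$W=4\rho^{-2}L^2\lceil\rho^{-2}\rceil(1+\rho^{-2})$ queries.

From now on $x_b$ denotes its final value. It is a function of the transcript,
and we set it to zero on transcripts of probability zero. For $b\ge2$, both
conditional expectations in step 2 are within $\tau_{b-1}$ of $H_{b-1}$ in every
coordinate. Also, the $x_b$ are orthogonal martingale increments. Therefore
\begin{equation}\label{eq:incr}
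\|x_b\|\le2,\qquad\|x_b\|_\infty\le2\tau_{b-1},\qquad\sum_b\E\|x_b\|^2\le1 .
\end{equation}
By step 4, each stage omits an increment of $L^2$-norm at most $\rho$. Moreover
$\|u-\E[u\mid\cF_L]\|\le2\sqrt n\,\tau_L=o(1)$. Hence
\begin{equation}\label{eq:sum}
\Bigl(\E\bigl\|u-\textstyle\sum_bx_b\bigr\|^2\Bigr)^{1/2}\le L\rho+o(1).
\end{equation}

The next lemma expresses the purpose of the queries. If $x_b$ had a stable
correlation with an earlier increment, that correlation could have been found
privately before $H_b$ was revealed.

\begin{lemma}\label{lem:orth}
If $(a,b,c)$ is admissible and $r\in R_c$, then
$|\E\ip{x_b,z_r(x_a)}|\le2\rho+o(1)$.
\end{lemma}

\begin{proof}
Let $y=Az_r(x_a)/\Lambda$ and $\hat y=\E[y\mid\cF_{b-1}]$. Since
$\E[x_b\mid\cF_{b-1}]=0$, the expectation in question equals
$\kappa=\E x_b^T(y-\hat y)$.

Fix a possible value of $\cF_{b-1}$. This fixes $x_a$ and $\hat y$. Let $q$ be the
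algorithm that guesses $H_b$ uniformly and then runs the queries of stage $b$. It
is private with parameter $W\epsilon_b=\epsilon_{b-1}/3$. Given $\cF_{b-1}$ and $A$,
the true distribution of stage $b$ is at most $e^{h_b}q(\cdot\mid A)$. The score
$\mathrm{sign}(\kappa)\,x_b^T(y-\hat y)$ is bounded by $8$, and it is
$(t_b,o(1))$-stable by Lemma~\ref{lem:corr}.

Apply Lemma~\ref{lem:select} with $\epsilon''=\epsilon_{b-1}/3$, for each value of
$\cF_{b-1}$. By~\eqref{eq:entropy}, we obtain a query of cost $\epsilon_{b-1}$ that
can be asked at the end of stage $b-1$ and returns a vector $x'$ with $\|x'\|\le2$
and $\E x'^T(y-\hat y)\ge|\kappa|-o(1)$. But $y$ was a target when step 3 of that
stage last terminated. Hence
\[
\E x'^T(y-\hat y)\le2\bigl(\E\|\E[y\mid\cF_{b-1},x']-\hat y\|^2\bigr)^{1/2}\le2\rho .
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mgroups}
For large $n$, we have $\sum_b\E Q(x_b)\ge(1-2\eta)/m$.
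\end{lemma}

\begin{proof}
For random vectors write $\IP{x,y}=\E\ip{x,y}$ and $\NN x^2=\IP{x,x}$. Each term of
$\sum_b\NN{x_b-z_r(x_b)}^2$ is nonincreasing in $r$, and the sum lies in $[0,1]$.
So for each $c$ there is $r_c\in R_c$ such that no term drops by more than
$\rho^2$ between $r_c$ and $2r_c$. Write $\pi_cx_b=z_{r_c}(x_b)$ and
$\pi_{L+1}x_b=0$.

We first show that the $\pi_c$ behave like nested orthogonal projections. Let $z$
be a random vector with $\|z\|_\infty\le r_c$ and $\NN z\le1$. Then
$\pi_cx_a\pm\rho z$ is feasible for radius $2r_c$. Hence
$\NN{x_a-\pi_cx_a\mp\rho z}^2\ge\NN{x_a-\pi_cx_a}^2-\rho^2$, which gives
\begin{equation}\label{eq:proj}
|\IP{x_a-\pi_cx_a,z}|\le\rho .
\end{equation}
This applies to $z=\pi_{c'}x_b$ whenever $c'\ge c$. Put
$g_c(a,b)=\IP{\pi_cx_a,\pi_cx_b}$. Two applications of~\eqref{eq:proj} give
$\IP{\pi_cx_a,\pi_{c'}x_b}=g_{\max(c,c')}(a,b)\pm2\rho$. For
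$\Delta_cx_b=\pi_cx_b-\pi_{c+1}x_b$, it follows that
\begin{align}
|\IP{\Delta_cx_a,\Delta_{c'}x_b}|&\le8\rho\qquad(c\ne c'),\label{eq:diffc}\\
\IP{\Delta_cx_a,\Delta_cx_b}&=g_c(a,b)-g_{c+1}(a,b)\pm4\rho .\label{eq:samec}
\end{align}

Now let $a<b\le c$, with $c-a$ and $c-b$ in the same class. By~\eqref{eq:proj} and
Lemmas~\ref{lem:classes} and~\ref{lem:orth}, we have $|g_c(a,b)|\le3\rho+o(1)$. The
same bound holds for $g_{c+1}(a,b)$. So the inner product in~\eqref{eq:samec} is at
most $10\rho+o(1)$ in magnitude.

Since $r_b\ge2\tau_{b-1}$, we have $x_b=\pi_bx_b=\sum_{c\ge b}\Delta_cx_b$ up to a
vector of seminorm zero. Below, $\approx$ means equality up to an absolute
constant times $mL^4\rho$, plus $o(1)$:
\begin{align*}
\NN u^2\approx\NN{\textstyle\sum_bx_b}^2
&\approx\sum_c\NN{\textstyle\sum_{b\le c}\Delta_cx_b}^2
&&\text{by \eqref{eq:sum} and \eqref{eq:diffc}}\\
&\le m\sum_c\sum_{j=1}^m\NN{\textstyle\sum_{b:\,c-b\in I_j}\Delta_cx_b}^2
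&&\text{by Cauchy--Schwarz}\\
&\approx m\sum_c\sum_{b\le c}\NN{\Delta_cx_b}^2
&&\text{by the previous paragraph}\\
&\approx m\sum_b\NN{x_b}^2&&\text{by \eqref{eq:diffc}.}
\end{align*}
Since $\NN u^2\ge1-\eta$, the lemma follows from the choice of $\rho$.
\end{proof}

\subsection{From the decomposition to an algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:stairs}]
Let $\alpha'=(1-3\eta)/m$. By Lemma~\ref{lem:mgroups} and~\eqref{eq:incr}, there is
a $b$ for which the score $S=Q(x_b)-\alpha'\|x_b\|^2$ has expectation at least
$\eta/(mL)$. We have $|S|\le4$. By Lemma~\ref{lem:perturb}(a), $S$ is
$(t_b,o(1))$-stable, because $t_b\tau_{b-1}^2/\Lambda=K^3/(\epsilon\Lambda)=o(1)$.

Let $q$ guess $H_b$ uniformly, derive $H_1,\dots,H_{b-1}$, and run the queries of
the first $b$ stages. It is private with parameter
$W\sum_j\epsilon_j\le\epsilon/3$. Given $A$, the true distribution of $\cF_b$ is at
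most $e^{h_b}q(\cdot\mid A)$. Lemma~\ref{lem:select} with $\epsilon''=\epsilon/3$
therefore gives an $\epsilon$-private algorithm whose expected score is at least
$\eta/(2mL)$ for large $n$. Its score is positive with probability at least
$p_0=\eta/(8mL)$. In that case its vector has $Q>\alpha'$ after scaling to unit
length. Round the output to a fixed finite $(\eta/2)$-net of the sphere, and call
it a \emph{success} if $Q\ge\alpha'-\eta$.

We have shown that for every finitely supported prior, some $\epsilon$-private
algorithm with outputs in the net succeeds with probability at least $p_0$. Such
algorithms form a convex set, which is compact in the product topology. By the
minimax theorem, for every finite set of normalized matrices, one algorithm
succeeds with probability at least $p_0$ on each member. By compactness, one
algorithm does so on all normalized matrices.

Run it $\lceil p_0^{-1}\log(1/\eta)\rceil=O(1)$ times and choose among the outputs
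by Fact~\ref{fact:dp}(4). This gives $\E Q\ge\alpha'-2\eta-o(1)$. To pay for the
repetitions we divide $\epsilon$ by a constant, which changes $\theta_m/\epsilon$ by
a constant factor. Lemma~\ref{lem:normalize} now gives ratio at least
$\frac1m-7\eta$ with error $O(n^{4/B}\theta_m/\epsilon)$. It remains to take
$7\eta\le\frac1m-\alpha$ and $B>4/\beta$.
\end{proof}

\section{A polynomial-time algorithm}\label{sec:poly}

We now prove Theorem~\ref{thm:poly}. We may assume $\eta\le1/(20m)$. Put
\[
\tau_c=n^{-c/(2m)},\quad\kappa=\frac\eta{\log n},\quad
R=\lceil12\eta^{-2}\log(1/\eta)\rceil,\quad
\epsilon'=\frac\epsilon{2mR},\quad\delta'=\frac\delta{2mR}.
\]
Let $\omega_c=\eta^2\tau_{c+1}/2$ and
$\nu_c=C\tau_c\log(1/\delta')/(\kappa\Lambda\epsilon')$ for a large constant $C$. The
algorithm is given in Figure~\ref{fig:poly}.

\begin{figure}[h]
\begin{boxedminipage}{\textwidth}
\textbf{Input:} Symmetric matrix $A$, parameters $\Lambda,m,\eta,\epsilon,\delta$.
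\begin{enumerate}
\item For $c=0$ to $m-1$:
\begin{enumerate}
\item Let $X$ maximize $\tr(AX)/\Lambda-\kappa\tr(X\log X)$ subject to $X\succeq0$,
$\tr X=1$ and $X_{ii}\le\tau_c^2$ for all $i$.
\item Repeat $R$ times: let $v=X^{1/2}g$ with $g\sim N(0,I)$, add $N(0,\nu_c^2I)$
noise, and zero out the entries of magnitude at most $\omega_c$. If the result is
nonzero, normalize it and keep it as a candidate.
\end{enumerate}
\item Select a candidate by Fact~\ref{fact:dp}(4), with parameter $\epsilon/2$.
\end{enumerate}
\textbf{Output:} The selected candidate, or a fixed unit vector if there is none.
\end{boxedminipage}
\caption{Thresholded rounding.}\label{fig:poly}
\end{figure}

\begin{lemma}
The algorithm is $(\epsilon,\delta)$-private in both models.
\end{lemma}

\begin{proof}
Let $X,X'$ be the maximizers for neighbors $A,A'$, and let
$\Delta=\|X^{1/2}-X'^{1/2}\|_F$. Both are positive definite, since $I/n$ is feasible
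and the entropy has infinite slope at singular matrices. Adding the two
first-order optimality conditions gives
\[
\kappa\tr\bigl((\log X-\log X')(X-X')\bigr)\le\tr\bigl((A-A')(X-X')\bigr)/\Lambda .
\]
Expand the left side in the two eigenbases and use
$(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. This shows that it is at least
$4\kappa\Delta^2$. The rows of both square roots have norm at most $\tau_c$, so
$|X_{ij}-X'_{ij}|\le2\tau_c\Delta$. The right side is thus at most
$4\tau_c\Delta/\Lambda$, and $\Delta\le\tau_c/(\kappa\Lambda)$.

By Gaussian concentration,
$\|(X^{1/2}-X'^{1/2})g\|\le\Delta(1+\sqrt{2\log(1/\delta')})$ except with
probability $\delta'$. So each noisy sample is $(\epsilon',2\delta')$-private. The
lemma follows by composition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $A$ be normalized. For $c<m$, let $f_c$ be the maximum of $Q$ over unit vectors
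with entries at most $\tau_c$ in magnitude. Let $f_m=0$. Since $f_0\ge1-\eta$, some
$c$ has $f_c-f_{c+1}\ge\frac1m-\eta$. Fix this $c$.

The entropy lies in $[0,\log n]$, so $\tr(AX)/\Lambda\ge f_c-\eta$. The variable
$Z=Q(v)-(f_c-2\eta)\|v\|^2$ therefore has $\E Z\ge\eta$. Also $|Z|\le\|v\|^2$ and
$\E\|v\|^4\le3$. By Cauchy--Schwarz, $\Pr\{Z\ge\eta/2\}\ge\eta^2/12$. So with
probability at least $1-\eta$, some sample satisfies
\[
\|v\|^2\ge\eta/2\qquad\text{and}\qquad Q(v)\ge(f_c-2\eta)\|v\|^2 .
\]
If $\Lambda\ge\epsilon^{-1}n^{1/(2m)}\mathrm{poly}(m,1/\eta,\log(n/\delta))$, then
with probability at least $1-\eta$ all noise coordinates in round $c$ are at most
$\eta\omega_c$ in magnitude. Assume both events.

Write $v=h+l$, where $h$ consists of the coordinates that survive thresholding.
Then $\|l\|_\infty\le2\omega_c$. We claim that
$Q(l)\le f_{c+1}\|l\|^2+\eta^2\|v\|^2$. This is clear if $\|l\|\le\eta\|v\|$.
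Otherwise $\|l\|>\eta^2$, so $\|l\|_\infty<\tau_{c+1}\|l\|$. For $c+1<m$ the claim
then follows from the definition of $f_{c+1}$. For $c+1=m$ this case cannot occur,
since $\tau_m=n^{-1/2}$.

Let $q=Q(h)/\|h\|^2$, with $q=0$ if $h=0$. The triangle and Cauchy--Schwarz
inequalities give
\[
\sqrt{Q(v)}\le\sqrt q\,\|h\|+\sqrt{f_{c+1}}\,\|l\|+\eta\|v\|
\le\bigl(\sqrt{q+f_{c+1}}+\eta\bigr)\|v\| .
\]
Hence $q\ge f_c-f_{c+1}-6\eta\ge\frac1m-7\eta>0$. The thresholded noisy vector $x$
satisfies $\|x-h\|\le\eta\|x\|$, so this candidate has value at least $q-4\eta$. The
output therefore has $\E Q\ge\frac1m-O(\eta)$. Apply Lemma~\ref{lem:normalize} and
rescale $\eta$.

The program in step 1(a) is strongly concave. In polynomial time, the ellipsoid
method finds $X^{1/2}$ to within an error that is negligible compared with both
$\eta$ and $\tau_c/(\kappa\Lambda)$. This affects only the constants above.
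\end{proof}

\section{Lower Bounds}

Throughout this section $g=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$.

\subsection{Above one half}

As in~\cite{HR13}, we hide a database in the top eigenvector. Here the database
occupies one row and column, and a multiple of the identity makes the matrix
positive semidefinite.

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Let $\kappa=\eta/6$, $k=\lceil e^4/\kappa^2\rceil$ and $s=\lfloor(n-1)/k\rfloor$. Take
$s$ disjoint groups of $k$ coordinates in $\R^{n-1}$, and pick a uniformly random
coordinate $j_r$ from each group $r$. Let $v$ be the unit vector with value
$1/\sqrt s$ on these coordinates. Put
\[
A=\frac\lambda2\begin{pmatrix}1&v^T\\v&I\end{pmatrix},\qquad\lambda=2g\sqrt s .
\]
Then $A\succeq0$ and $\lambda_1=\lambda$. A unit vector $x=(x_0,y)$ has
$x^TAx\le\lambda/2+\lambda|v^Ty|$.

Let $F=1/(\kappa\sqrt s)$. Since $|y_j|\le\min\{|y_j|,F\}+y_j^2/F$,
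\[
|v^Ty|\le\kappa+s^{-1/2}\sum_r\min\{|y_{j_r}|,F\}.
\]
Resampling $j_r$ moves $A$ by distance at most $2g$. The output on the resampled
matrix has the same distribution as before, and it is independent of the original
$j_r$. So Fact~\ref{fact:dp}(2) gives
\[
\E\min\{|y_{j_r}|,F\}\le\frac{e^2}k\sum_{j\text{ in group }r}\E|y_j|+2e^2g\delta F .
\]
We sum over $r$ and use Cauchy--Schwarz. For $\delta\le\epsilon\kappa^2/(2e^2)$ we get
\[
\E|v^Ty|\le\kappa+e^2/\sqrt k+2e^2g\delta/\kappa\le3\kappa=\eta/2 .
\]
The error at ratio $\frac12+\eta$ is therefore at least
$\eta\lambda/2=\Omega(\eta^2\sqrt n/\epsilon)$.
\end{proof}

\subsection{Above \texorpdfstring{$1/(m+1)$}{1/(m+1)}}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:stairs}]
Fix an integer $k$ with $e/\sqrt k<\alpha-\frac1{m+1}$. Let $\ell\ge1$ be an integer
to be chosen. Consider the rooted tree of depth $m$ in which each node at depth
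$j-1$ has $\ell^{2^{m-j}}$ children. Let $s_j$ be the number of nodes at depth $j$.
Then $s_m/s_j=\ell^{2^{m-j}-1}$, so $s_{j-1}s_m/s_j^2=1/\ell$. Hence
\begin{equation}\label{eq:tree}
\sqrt{s_as_c}/s_j\le\ell^{-1/2}\qquad\text{whenever }a<j\le c .
\end{equation}

\paragraph{The matrix.}
For each node $v$, let $\phi_v$ be the indicator vector of the leaves below $v$,
scaled to unit length. The sum of $\phi_v\phi_v^T$ over one level is an orthogonal
projection that fixes the all-ones vector. So the Gram matrix $\Gamma$ of the
$\phi_v$ has norm $m+1$. If $p$ at depth $a$ is an ancestor of $q$ at depth $c$, then
$\Gamma_{pq}=\sqrt{s_a/s_c}$. If neither node is an ancestor of the other, then
$\Gamma_{pq}=0$.

Give each non-root node $v$ an independent, uniformly random $k\times k$ signed
permutation matrix $G_v$. Let $O_v$ be the product of these matrices along the path
from the root to $v$, in that order. Let $A$ have the $k\times k$ blocks
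\[
A_{pq}=\sigma\,\Gamma_{pq}\,O_p^TO_q,\qquad\sigma=\frac{g\sqrt\ell}{8km^2},
\]
and pad it with zeros to size $n$. This is possible if
\begin{equation}\label{eq:fit}
k(m+1)\,\ell^{2^m-1}\le n .
\end{equation}
Before padding, $A$ is orthogonally similar to $\sigma\Gamma\otimes I_k$. So
$A\succeq0$ and $\lambda_1=(m+1)\sigma$.

\paragraph{Resampling one node.}
Let $v$ have depth $j$. Up to symmetry, resampling $G_v$ affects only the blocks
$A_{pq}$ in which $p$ is a proper ancestor of $v$ and $q$ is in the subtree of $v$. In
each such block at most $2k$ entries change, by at most $2\sigma\Gamma_{pq}$ each.
By~\eqref{eq:tree}, the total change is at most
\[
4k\sigma\sum_{a<j\le c}\frac{s_c}{s_j}\sqrt{\frac{s_a}{s_c}}
\le\frac{4km^2\sigma}{\sqrt\ell}=\frac g2 .
\]
So in the $\ell_1$ model the matrix moves by distance at most $g$. The number of
changed entries is at most $2km^2s_m/s_1$. The same conclusion therefore holds in
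the entry model if
\begin{equation}\label{eq:few}
2km^2\,\ell^{2^{m-1}-1}\le g/2 .
\end{equation}

\paragraph{The value of a private algorithm.}
Let $x_p\in\R^k$ denote the blocks of the output, and let $p$ be a proper ancestor
of $q$. For fixed $y,z\in\R^k$ we have $\E(y^TG_qz)^2=\|y\|^2\|z\|^2/k$. Compare with
the run in which $G_q$ is resampled, whose output is independent of the original
$G_q$. Fact~\ref{fact:dp}(2) gives
\[
\E|x_p^TO_p^TO_qx_q|\le\frac e{\sqrt k}\,\E\|x_p\|\|x_q\| .
\]
The diagonal blocks of $A$ equal $\sigma I$. Since $\|\Gamma\|=m+1$, we conclude that
\[
\E x^TAx\le\sigma+\frac{e\sigma}{\sqrt k}\E\sum_{p,q}\Gamma_{pq}\|x_p\|\|x_q\|
\le\Bigl(\frac1{m+1}+\frac e{\sqrt k}\Bigr)\lambda_1 .
\]
By the choice of $k$, the error at ratio $\alpha$ is
$\Omega(\sigma)=\Omega(\sqrt\ell/\epsilon)$.

Take the largest $\ell$ that satisfies~\eqref{eq:fit} and, in the entry model,
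also~\eqref{eq:few}. Then $\sqrt\ell=\Omega(\theta_m)$, as required. For large $n$, such
an $\ell\ge1$ fails to exist only in the entry model with $\epsilon=\Omega(1)$, where
$\theta_m=O(1)$. In that case take $A=g\,e_ie_i^T$ for a uniformly random $i$.
Comparison with the zero matrix gives $\E x_i^2\le e/n$, so the error is at least
$(\alpha-e/n)g$.
\end{proof}

\section{Conclusions and Open Problems}

Under entry-level privacy, assumptions such as incoherence are needed to
approximate the top eigenvector of a positive semidefinite matrix beyond ratio one
half with polylogarithmic error. Below one half they are not needed. Several
questions remain.

\begin{enumerate}
\item Can a polynomial-time algorithm attain a constant ratio with
polylogarithmic error? Theorem~\ref{thm:poly} gives only ratio $\Omega(1/\log n)$,
and we have no hardness result.
\item Can the error in Theorem~\ref{thm:half} be made polynomial in $1/\eta$? Can
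the factor $n^\beta$ in Theorem~\ref{thm:stairs} be made polylogarithmic? The
latter would give error $\epsilon^{-3/2}\mathrm{polylog}(n)$ just below ratio one
half. We also do not determine the error at the exact ratios $1/m$.
\item For an indefinite symmetric matrix, Corollary~\ref{cor:mid} gives no
multiplicative guarantee for $\|Ax\|$. Is a constant fraction of $\|A\|$ always
attainable with polylogarithmic error?
\end{enumerate}

\end{document}
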